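# Shape sensitivity of constrained optimal control for the Stokes problem: continuous differentiability at all shapes for almost every desired state

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider velocity tracking for the steady Stokes system in two or three dimensions, with a positive quadratic control cost and a distributed control taking values in a closed convex set $K$. The flow domain and the control region are bounded open sets, deformed by $C^2$ vector fields. The optimality system contains the projection onto $K$, which may lack directional derivatives. We prove that there is nevertheless a single prevalent and residual set of $C^2$ desired states for which, whatever $K$, the domain and the control region are, the transported optimal solution is a $C^1$ function of the deformation and the optimal cost is a $C^2$ function. The same holds for $C^\infty$ desired states, with a set depending only on $K$. For polyhedral $K$, explicit desired states with this property are given. Exceptional smooth desired states exist unless $K$ is an affine subspace. One-sided material derivatives exist for all smooth desired states and all shapes exactly when the projection is directionally differentiable.

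**Keywords:** Stokes equation, control constraints, material derivative, shape gradient, prevalence, metric entropy

## 1. Introduction

When the geometry of a controlled system is designed, the relevant shape functional is the optimal value of a control problem. Its sensitivity analysis leads to the differentiation of an optimality system with respect to the domain, see Sokołowski and Zolésio (1992). First order shape derivatives of optimal values have been obtained for actuator design by Kalise, Kunisch and Sturm (2018), for the Stokes energy by Kovtunenko and Ohtsuka (2018), and for nonconvex problems with equality constraints by Sturm (2020).

Our starting point is the paper of Abdelbari, Nachi, Sokolowski and Szulc (2020) on distributed control of the Stokes flow. For unconstrained controls, and for deformations fixing the interface of the control region, they prove that the *Piola* material derivatives exist as weak limits, and they compute the shape gradient. They leave open the case of control constraints, where a projection makes the optimality system nonsmooth.

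The known tools for such systems give one-sided derivatives. They go back to Mignot (1976) and Haraux (1977). They were applied to control problems by Sokołowski (1987) and Malanowski (2002), and to domain variations in parabolic control by Sokołowski (1988). Christof and Wachsmuth (2020) give an abstract criterion in terms of second order epi-differentiability. Betz (2025) obtains directional shape derivatives for a planar semilinear equation with a directionally differentiable nonlinearity. Two difficulties remain. First, the projection onto a convex subset of $\mathbb R^3$ or $\mathbb R^2$ need not be directionally differentiable (Kruskal, 1969; Shapiro, 1994). Second, even for a box, linearity of the derivative is usually obtained by assuming strict complementarity of the unknown solution. In shape optimization this assumption would be needed for an infinite dimensional family of domains.

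Our main result, Theorem 2, removes both difficulties for almost every desired state, *simultaneously for all domains and control regions*. To our knowledge this is new even for box constraints. The proof replaces transversality theorems, which require a smooth nonlinearity, by a counting argument. Comparing metric entropies is a classical device (Kolmogorov and Tikhomirov, 1959), and the iteration of interior estimates used in the count is adapted from Bebendorf and Hackbusch (2003) and Babuška and Lipton (2011).

Sections 2 and 3 present the control problem and its transport to a fixed domain. In Section 4 we obtain one-sided material derivatives when the projection is directionally differentiable, along the lines of the works quoted above. We also prove continuous Fréchet differentiability for a class of desired states which we call regular.

Section 5 shows that almost every desired state is regular. The exceptional set is independent of $K$ for desired states of class $H^1$, $H^2$, $C^1$ or $C^2$, and depends only on $K$ in the class $C^\infty$.

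Section 6 identifies the shape derivatives. In Section 7 we compute the shape gradient for every $K$ and every locally $H^1$ desired state. There we also show that the optimal cost is $C^2$ for regular, locally $H^2$ desired states. Section 8 gives explicit regular desired states for polyhedra, and counterexamples showing that the exceptional set cannot be dispensed with.

## 2. Optimal control problem

Throughout, $N\in\{2,3\}$, $\mu,\alpha>0$, $\beta:=1/\alpha$, the set $K\subset\mathbb R^N$ is nonempty, closed and convex, and $u_d\in H^1_{loc}(\mathbb R^N)$. Spaces of scalar and vector functions are denoted alike, $Dv=(\partial_jv_i)$, and $(\cdot,\cdot)_O$ is the scalar product of $L^2(O)$.

A *configuration* is a pair of bounded open sets $\omega\subset\Omega\subset\mathbb R^N$. No boundary regularity is assumed unless stated. We put $\Gamma=\partial\Omega$ and
$$V=\mathcal H^1_0(\Omega):=\{v\in H^1_0(\Omega):\ \operatorname{div}v=0\}.$$
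The state $u\in V$ associated with $z\in L^2(\omega)$ solves
$$\mu(Du,Dv)_\Omega=(z,v)_\omega\qquad\forall v\in V. \tag{2.1}$$
The control problem is to minimize
$$\frac12\int_\Omega|u-u_d|^2+\frac\alpha2\int_\omega|z|^2\quad\text{subject to (2.1) and } z(x)\in K\text{ a.e. in }\omega. \tag{2.2}$$
Its value is denoted by $\mathcal J(\Omega,\omega)$. Let $P_K$ be the Euclidean projection onto $K$, and set
$$F(s):=P_K(-\beta s),\qquad \psi(s):=\min_{k\in K}\Big(\frac\alpha2|k|^2+k\cdot s\Big).$$
The map $-F$ is monotone and $\beta$-Lipschitz. The minimum is attained at $k=F(s)$, and $\nabla\psi=F$.

**Lemma 1** *Problem (2.2) has a unique solution $z$. Together with its state $u$ and adjoint state $w$, it is the only solution in $V\times V\times L^2(\omega)$ of*
$$\mu(Du,Dv)_\Omega=(z,v)_\omega,\qquad \mu(Dw,Dv)_\Omega=(u-u_d,v)_\Omega\quad\forall v\in V,\qquad z=F(w)\ \text{in }\omega. \tag{2.3}$$

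*Proof.* The reduced cost is continuous and strongly convex, with gradient $\alpha z+w$. Hence (Lions, 1971) there is a unique minimizer, characterized by
$$(\alpha z+w,\tilde z-z)_\omega\ge0\quad\text{for all admissible }\tilde z. \tag{2.4}$$
This inequality is equivalent to $z=P_K(-\beta w)$. ■

By de Rham's theorem, the Stokes equations in (2.3) hold in distributions with some pressures $p,q$. We shall use interior regularity (Galdi, 1994): if $\operatorname{div}v=0$ and $-\Delta v+\nabla p=f$ in $O$, and $O'\Subset O$, then
$$\|v\|_{H^{m+2}(O')}\le C\big(\|f\|_{H^m(O)}+\|v\|_{L^2(O)}\big),\qquad m\ge0. \tag{2.5}$$
In particular, $w\in H^3_{loc}(\Omega)\subset C^1(\Omega)$.

## 3. Shape perturbation of the optimality system

### 3.1. Perturbed configurations

Let $C^2_b$ be the Banach space of $C^2$ vector fields on $\mathbb R^N$ that are bounded together with their first two derivatives. Let
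$$\Theta:=\{\theta\in C_b^2:\ \sup|D\theta|<1\},$$
where $|\cdot|$ is the operator norm. For $\theta\in\Theta$, the map $T_\theta=\mathrm{id}+\theta$ is a $C^2$ diffeomorphism of $\mathbb R^N$. We set
$$\Omega_\theta=T_\theta(\Omega),\qquad\omega_\theta=T_\theta(\omega),\qquad j(\theta)=\mathcal J(\Omega_\theta,\omega_\theta),$$
and write $(u_\theta,w_\theta,z_\theta)$ for the solution of (2.3) in this configuration. Both $\Gamma$ and $\partial\omega$ may move.

### 3.2. Transport to the reference configuration

Put $g_\theta=\det DT_\theta$ and $\mathbb B_\theta=g_\theta^{-1}DT_\theta$. The *Piola* transformation $v\mapsto\tilde v=(\mathbb B_\theta v)\circ T_\theta^{-1}$ satisfies $(\operatorname{div}\tilde v)\circ T_\theta=g_\theta^{-1}\operatorname{div}v$. It is therefore an isomorphism of $V$ onto $\mathcal H_0^1(\Omega_\theta)$. Define
$$u^\theta=\mathbb B_\theta^{-1}(u_\theta\circ T_\theta),\qquad w^\theta=\mathbb B_\theta^{-1}(w_\theta\circ T_\theta),$$
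$$s^\theta=\mathbb B_\theta w^\theta=w_\theta\circ T_\theta,\qquad z^\theta=z_\theta\circ T_\theta=F(s^\theta),$$
and let $U^\theta=(u^\theta,w^\theta)$ and $Y(\theta)=(u^\theta,w^\theta,z^\theta)$. The transported Dirichlet form is
$$a_\theta(u,v)=\mu\int_\Omega g_\theta\,\big[D(\mathbb B_\theta u)(DT_\theta)^{-1}\big]:\big[D(\mathbb B_\theta v)(DT_\theta)^{-1}\big].$$
After the test functions are transported as well, (2.3) becomes $\Psi(\theta,U^\theta)=0$, where $\Psi=(\Psi_1,\Psi_2)$ takes values in $V'\times V'$ and
$$\begin{aligned}
\langle\Psi_1(\theta,u,w),v\rangle&=a_\theta(u,v)-(g_\theta F(\mathbb B_\theta w),\mathbb B_\theta v)_\omega,\\
\langle\Psi_2(\theta,u,w),v\rangle&=a_\theta(w,v)-(g_\theta(\mathbb B_\theta u-u_d\circ T_\theta),\mathbb B_\theta v)_\Omega .
\end{aligned}\tag{3.1}$$

**Lemma 2** *The coefficients $g_\theta,\mathbb B_\theta\in C_b^1$ and the form $a_\theta$ depend smoothly on $\theta\in\Theta$, and $a_\theta$ is coercive, locally uniformly in $\theta$. If $u_d\in H^m_{loc}$, then $\theta\mapsto u_d\circ T_\theta\in L^2(\Omega)$ is of class $C^m$. At $\theta=0$, the derivatives of $g_\theta$, $\mathbb B_\theta$ and $u_d\circ T_\theta$ in the direction $\zeta$ are $\operatorname{div}\zeta$, $b_\zeta:=D\zeta-(\operatorname{div}\zeta)I$ and $Du_d\,\zeta$. That of $a_\theta$ is*
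$$a'_\zeta(u,v)=\mu\int_\Omega \operatorname{div}\zeta\,Du:Dv+[D(b_\zeta u)-Du\,D\zeta]:Dv+Du:[D(b_\zeta v)-Dv\,D\zeta].$$

*Proof.* Products and inverses are smooth operations in the Banach algebra $C^1_b$, and the formulae follow from the product rule. Coercivity is Poincaré's inequality in $\Omega_\theta$.

For the composition we may cut $u_d$ off outside a large ball. The assertion is clear when $u_d\in C_c^\infty$. The derivatives of order at most $m$ are then bounded by $C\|u_d\|_{H^m}$, locally uniformly in $\theta$, so the general case follows by density. ■

**Lemma 3** *Replace $F(s)$ in (3.1) by a Carathéodory function $G(x,s)$ such that $G(\cdot,0)\in L^2(\omega)$ and $-G(x,\cdot)$ is monotone and $\beta$-Lipschitz. The resulting map $\Psi^G$ satisfies*
$$\|U-\tilde U\|_{V^2}\le C\,\|\Psi^G(\theta,U)-\Psi^G(\theta,\tilde U)\|_{(V')^2},$$
*with $C$ independent of $G$ and locally uniform in $\theta$.*

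*Proof.* Write $\delta U=(\delta u,\delta w)=U-\tilde U$, and let $f=(f_1,f_2)$ be the difference of the images. Monotonicity gives $\langle f_1,\delta w\rangle\ge a_\theta(\delta u,\delta w)$. Hence
$$\int_\Omega g_\theta|\mathbb B_\theta\delta u|^2=a_\theta(\delta w,\delta u)-\langle f_2,\delta u\rangle\le C\|f\|\,\|\delta U\|.$$
By coercivity,
$$\|\delta w\|_V\le C(\|\delta u\|_{L^2}+\|f_2\|),\qquad \|\delta u\|_V\le C(\|\delta w\|_V+\|f_1\|).$$
Thus $\|\delta U\|\le C(\|f\|^{1/2}\|\delta U\|^{1/2}+\|f\|)$, and Young's inequality concludes the proof. ■

## 4. Piola material derivative

We write $F'(s;h)$ for the one-sided directional derivative, when it exists. We set $DF=0$ at points where $F$ is not differentiable, so that $DF$ is a bounded Borel function. For $s\in C^1(\omega)$, consider the following property.

**(R)** For almost every $x\in\omega$, either $\det Ds(x)\ne0$, or $F$ is of class $C^1$ near $s(x)$.

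A desired state is called *regular for $K$* if the adjoint state $w$ satisfies (R) for all $\mu,\alpha>0$ and in every configuration. If $K$ is an affine subspace, then $F$ is affine and every desired state is regular.

**Lemma 4** *(a) Let $s\in L^4(\omega)$, and let $F$ be directionally differentiable at $s(x)$ for almost every $x$. Then*
$$\|F(s+h)-F(s)-F'(s;h)\|_{L^2(\omega)}=o(\|h\|_{L^4(\omega)}).$$
*(b) Let $s_n\to s$ in $C^1_{loc}(\omega)$, where $s$ satisfies (R). Then $F$ is differentiable at $s(x)$ for almost every $x$, and $DF(s_n)\to DF(s)$ in $L^4(\omega)$.*

*Proof.* (a) Put
$$e(x,t)=\sup_{0<|h|\le t}\frac{|F(s(x)+h)-F(s(x))-F'(s(x);h)|}{|h|},\qquad e(x,0)=0.$$
Then $e\le2\beta$. The difference quotients of $F$ are equi-Lipschitz in the direction, so they converge uniformly on the unit sphere. Hence $e(x,t)\to0$ as $t\to0$ for almost every $x$. The norm to be estimated is at most $\|e(\cdot,|h|)\|_{L^4}\|h\|_{L^4}$, and the first factor tends to zero by dominated convergence.

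(b) If $F$ is $C^1$ near $s(x)$, then $DF(s_n(x))\to DF(s(x))$. The open set $\{\det Ds\neq0\}$ is a countable union of balls $B\Subset\omega$ on which $s$, and $s_n$ for large $n$, are injective with Jacobians bounded away from zero. For such a ball there is a bounded set $B'$ such that
$$\|\varphi\circ s\|_{L^1(B)}+\|\varphi\circ s_n\|_{L^1(B)}\le C\|\varphi\|_{L^1(B')}$$
for all Borel functions $\varphi$ and large $n$. Together with Rademacher's theorem, this proves the first claim. Approximating $DF$ in $L^1(B')$ by continuous functions, we also get $DF(s_n)\to DF(s)$ in $L^1(B)$. So $DF(s_n)$ is uniformly bounded and converges in measure on $\omega$. ■

**Theorem 1** *Let $(\Omega,\omega)$ be any configuration.*

*(i) The map $Y:\Theta\to V\times V\times L^2(\omega)$ is locally Lipschitz.*

*(ii) Suppose that $F$ is directionally differentiable at $w(x)$ for almost every $x\in\omega$. Then $Y(\zeta)=Y(0)+\dot Y[\zeta]+o(\|\zeta\|_{C_b^2})$, where $\dot Y[\zeta]=(\dot u,\dot w,\dot z)$ is the unique solution of*
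$$\begin{aligned}
\mu(D\dot u,Dv)_\Omega+a'_\zeta(u,v)&=(\dot z+D\zeta^Tz,\,v)_\omega &&\forall v\in V,\\
\mu(D\dot w,Dv)_\Omega+a'_\zeta(w,v)&=(\dot u+b_\zeta u-Du_d\,\zeta+D\zeta^T(u-u_d),\,v)_\Omega&&\forall v\in V,\\
\dot z&=F'(w;\dot w+b_\zeta w)&&\text{in }\omega.
\end{aligned}\tag{4.1}$$

*(iii) If $u_d$ is regular for $K$, then $Y$ is continuously Fréchet differentiable on $\Theta$, and (4.1) holds with $\dot z=DF(w)(\dot w+b_\zeta w)$.*

*Proof.* **Step 1:** Lemma 3 with $\tilde U=0$ shows that $U^\theta$ is locally bounded. Lemmas 2 and 3 then give, locally,
$$\|U^\theta-U^{\theta'}\|\le C\|\Psi(\theta,U^{\theta'})-\Psi(\theta',U^{\theta'})\|\le C\|\theta-\theta'\|.$$
Since $z^\theta=F(\mathbb B_\theta w^\theta)$, this proves (i).

**Step 2:** Fix $\theta$ such that $F$ is directionally differentiable at $s^\theta(x)$ for almost every $x\in\omega$. By Lemmas 2 and 4(a) and the embedding $V\subset L^4$,
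$$\Psi(\theta+\zeta,U^\theta+H)=\Psi'_\theta(\zeta,H)+o(\|\zeta\|+\|H\|),\qquad H=(H_1,H_2)\in V^2.$$
The map $\Psi'_\theta$ is continuous and positively homogeneous. It is given by the product rule, in which the derivative of the nonlinear term is
$$F'\big(s^\theta;\ \mathbb B_\theta H_2+(\mathbb B_\theta'\zeta)w^\theta\big).$$
For fixed $\zeta$, the map $\Psi'_\theta(\zeta,\cdot)$ therefore differs by a constant from $\Psi^G(\theta,\cdot)$, where $G(\cdot,h)=F'(s^\theta;h+(\mathbb B'_\theta\zeta)w^\theta)$. Directional derivatives inherit monotonicity and the Lipschitz bound, so Lemma 3 yields
$$\|H-\tilde H\|\le C\|\Psi'_\theta(\zeta,H)-\Psi'_\theta(\zeta,\tilde H)\|, \tag{4.2}$$
with $C$ independent of $\zeta$. By Step 1,
$$\Psi'_\theta(\zeta,U^{\theta+\zeta}-U^\theta)=o(\|\zeta\|). \tag{4.3}$$

Consequently the quotients $H_t=(U^{\theta+t\zeta}-U^\theta)/t$ satisfy $\Psi'_\theta(\zeta,H_t)\to0$ as $t\downarrow0$. By (4.2) they converge, and their limit $\dot U^\theta[\zeta]$ is the unique zero of $\Psi'_\theta(\zeta,\cdot)$. Using (4.2) and (4.3) again, we get
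$$U^{\theta+\zeta}-U^\theta-\dot U^\theta[\zeta]=o(\|\zeta\|).$$
Lemma 4(a) gives the expansion of $z^{\theta+\zeta}$. For $\theta=0$, the identity $g_\theta\mathbb B_\theta=DT_\theta$ and Lemma 2 turn $\Psi_0'(\zeta,\dot U)=0$ into (4.1). This proves (ii).

**Step 3:** Let $u_d$ be regular. Every $s^\theta=w_\theta\circ T_\theta$ satisfies (R). By Lemma 4(b), Step 2 applies at every $\theta$ and $\Psi'_\theta$ is linear. Hence $Y$ is Fréchet differentiable on $\Theta$.

Let $\theta_n\to\theta$. By (i), the fields $w_{\theta_n}$, extended by zero, converge to $w_\theta$ in $L^2$. By (2.5) they are eventually bounded in $H^3(O)$ for each $O\Subset\Omega_\theta$. They therefore converge in $C^1_{loc}(\Omega_\theta)$, and $s^{\theta_n}\to s^\theta$ in $C^1_{loc}(\omega)$.

By Lemma 4(b), multiplication by $DF(s^{\theta_n})$ converges in the operator norm from $L^4(\omega)$ to $L^2(\omega)$. Thus $\Psi'_{\theta_n}\to\Psi'_\theta$ in operator norm, and (4.2) gives
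$$\|\dot U^{\theta_n}[\zeta]-\dot U^\theta[\zeta]\|\le C\|(\Psi'_{\theta_n}-\Psi'_\theta)(\zeta,\dot U^\theta[\zeta])\|\le o(1)\|\zeta\|.$$
The derivative of $z^\theta$ is the product of $DF(s^\theta)$ and the derivative of $s^\theta\in L^4$, so it is continuous as well. ■

**Remark 1** For $K=\mathbb R^N$, part (iii) applies to every $u_d$. It contains the existence statement in Theorem 2 of Abdelbari et al. (2020), with strong convergence and without their assumption H-1 that the interface is fixed. Part (ii) applies to every $u_d$ when $K$ is, for instance, a polyhedron or a ball.

## 5. Generic desired states

A Borel subset $\mathcal G$ of a Fréchet space $\mathcal E$ is *prevalent* if there is a random element $\xi$ of $\mathcal E$, with compactly supported law, such that for every $u_0\in\mathcal E$ we have $u_0+\xi\in\mathcal G$ almost surely. This is the notion of "almost every" of Hunt, Sauer and Yorke (1992). A prevalent set is dense, because finitely many translates of any nonempty open set cover the support of the law. Spaces of fields on $\mathbb R^N$ carry the topology of convergence on compact sets.

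The following theorem is the main result of the paper.

**Theorem 2** *Consider either of two situations:*

*(A) $\mathcal E$ is one of $H^1_{loc}$, $H^2_{loc}$, $C^1$, $C^2$, and $K$ ranges over all nonempty closed convex sets;*

*(B) $\mathcal E=C^\infty$, and the nonempty closed convex set $K$ is fixed.*

*There is a prevalent dense $G_\delta$ set $\mathcal G\subset\mathcal E$ such that, for every $u_d\in\mathcal G$, every such $K$, all $\mu,\alpha>0$ and every configuration $(\Omega,\omega)$,*
$$\det Dw\ne0\quad\text{a.e. in }\omega.$$
*In particular $u_d$ is regular for $K$, and $\theta\mapsto(u^\theta,w^\theta,z^\theta)$ is of class $C^1$ from $\Theta$ into $V\times V\times L^2(\omega)$.*

The proof uses no boundary conditions, which is why $\mathcal G$ does not depend on the shape. We study all local solutions of
$$-\Delta u+\nabla p=G(w),\qquad-\Delta w+\nabla q=u-u_d,\qquad\operatorname{div}u=\operatorname{div}w=0. \tag{5.1}$$
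If $(u,w,z)$ solves (2.3), then $(u,\mu w)$ solves (5.1) in $\omega$ with
$$G(s)=G_\gamma(s):=\gamma_1P_K(-\gamma_2s),\qquad\gamma=(1/\mu,\beta/\mu).$$
For integers $\Lambda,k\ge1$ we define
$$\begin{array}{lll}
\text{in case (A):}&\mathcal F_\Lambda=\{G:\ |G(0)|+\operatorname{Lip}G\le\Lambda\},&\varepsilon_k=2^{-9k/2},\\[2pt]
\text{in case (B):}&\mathcal F_\Lambda=\{G_\gamma:\ \gamma\in[0,\Lambda]^2\},&\varepsilon_k=2^{-k^2}.
\end{array}$$
Each family $\mathcal F_\Lambda$ is equi-Lipschitz and compact for locally uniform convergence.

Let $Q$ be an open dyadic cube, and let $tQ$ be its concentric dilation by the factor $t$. A *$(Q,\Lambda)$-solution* is a solution of (5.1) in $3Q$, for some $G\in\mathcal F_\Lambda$, with $\|(u,w)\|_{H^1(3Q)}\le\Lambda$.

We need two standard estimates. First, if $\operatorname{div}v=0$ and $-\Delta v+\nabla p=f$ in $(t+\tau)Q$, where $1\le t<t+\tau\le3$, then
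$$\|v\|_{H^1(tQ)}\le C_Q\,\tau^{-1}\big(\|v\|_{L^2((t+\tau)Q)}+\|f\|_{L^2((t+\tau)Q)}\big). \tag{5.2}$$
To see this, subtract the solution with force $f$ and zero boundary values on $(t+\tau)Q$, whose $H^1$ norm is at most $C\|f\|_{L^2}$. The remainder $v_0$ is biharmonic, so $|Dv_0(x)|^2\le C\rho^{-N-2}\int_{B_\rho(x)}|v_0|^2$. Integrating over $x\in tQ$, with $\rho$ proportional to $\tau$, gives (5.2).

Second, we use the entropy bound of Birman and Solomyak (1967), see also Edmunds and Triebel (1996).

**(E)** For integers $m\ge0$, $l\ge1$ and for $0<\tau\le1$, the unit ball of $H^{m+l}(tQ)$ is a union of at most $\exp(C\tau^{-N/l})$ sets of diameter at most $\tau$ in $H^m(tQ)$.

By scaling, $C$ can be chosen independent of $t\in[1,3]$.

**Lemma 5** *Fix $Q$ and $\Lambda$. For $f\in L^2(3Q)$, let $\mathcal R_k(f)$ be the set of all fields $r=w-v$, where $v$ is smooth and divergence free, $|v|\le\varepsilon_k$, and $(u,w)$ is a $(Q,\Lambda)$-solution for $u_d=f+\Delta v$. Then $\mathcal R_k(f)$ is a union of at most $L_k$ sets of diameter at most $\tau_k$ in $H^1(Q)$, where $L_k,\tau_k$ do not depend on $f$ and*
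$$\log L_k=o(2^{kN}),\qquad\tau_k=o(2^k\varepsilon_k).$$

*Proof.* The pairs $(u,r)$ are divergence free, are bounded in $L^2(3Q)$, and solve
$$-\Delta u+\nabla p=G(r+v),\qquad-\Delta r+\nabla q=u-f. \tag{5.3}$$
The datum $f$ cancels when two such systems are subtracted. All constants below are independent of $f$ and $k$.

*Case (A).* The force $G(w)$ is bounded in $H^1(3Q)$. By (2.5), $u$ is bounded in $H^3(2Q)$, and then the differences of elements of $\mathcal R_k(f)$ are bounded in $H^5(Q)$. Take $\tau_k=2^{-15k/4}$. Then $\tau_k/(2^k\varepsilon_k)=2^{-k/4}$, and (E) gives $\log L_k\le C2^{15kN/16}$.

*Case (B).* Put $m=k^2$ and $t_i=3-i/m$. Divide the solutions into at most $C4^m$ classes, in each of which $\gamma$ varies by at most $2^{-m}$. Two members of one class satisfy, for $1\le t\le 3$,
$$\|G_\gamma(w)-G_{\tilde\gamma}(\tilde w)\|_{L^2(tQ)}\le C\big(\|r-\tilde r\|_{L^2(tQ)}+2^{-m}\big). \tag{5.4}$$
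Let $d_0\ge1$ bound the diameter of the set of pairs $(u,r)$ in $L^2(3Q)$.

Suppose that, for some $0\le i<m$, every class has diameter at most $d_02^{-i}$ in $L^2(t_iQ)$. By (5.2)–(5.4), it has diameter at most $Cm2^{-i}$ in $H^1(t_{i+1}Q)$. By (E), it splits into at most $\exp(Cm^N)$ subclasses of diameter at most $d_02^{-i-1}$ in $L^2(t_{i+1}Q)$.

After $m$ steps there are at most $\exp(Cm^{N+1})$ classes, each of diameter at most $d_02^{-m}$ in $L^2(2Q)$. A last use of (5.2) bounds their diameters in $H^1(Q)$ by $C2^{-m}$. Thus we may take $\tau_k=C\varepsilon_k$ and $\log L_k\le Ck^{2N+2}$. ■

Divergence free perturbations change a Jacobian matrix only by trace free matrices. The next lemma shows that this is enough. The least singular value $\sigma_{\min}(M)=\min_{|y|=1}|My|$ is a $1$-Lipschitz function of $M$.

**Lemma 6** *There are $\sigma>0$ and a finite set $\mathcal X$ of trace free matrices such that*
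$$\max_{X\in\mathcal X}\sigma_{\min}(M+X)\ge\sigma\qquad\text{for every }M\in\mathbb R^{N\times N}.$$
*They can be chosen so that each $X\in\mathcal X$ has a divergence free field $\phi_X\in C_c^\infty((-\frac12,\frac12)^N)$ with $|\phi_X|\le1$ and $\phi_X(x)=Xx$ on $(-\frac14,\frac14)^N$.*

*Proof.* Consider the compact set of pairs $(A_1,A_2)$ of matrices with $A_1A_1^T+A_2A_2^T=I$. We claim that for each pair there is a trace free $X$ such that $A_1+A_2X$ is invertible.

If $A_2$ is invertible, take a large multiple of $\operatorname{diag}(1,\dots,1,1-N)$. Otherwise, note that the ranges of $A_1$ and $A_2$ span $\mathbb R^N$. Choose $X$ vanishing on $(\ker A_1)^\perp$ so that $A_2X$ maps $\ker A_1$ onto a complement of the range of $A_1$. Then correct the trace by adding a multiple of $yy^T$, where $0\ne y\in\ker A_2$. This does not change $A_2X$, and the claim follows.

By compactness, there are a finite set $\mathcal X$ and $\sigma>0$ with $\max_{X\in\mathcal X}\sigma_{\min}(A_1+A_2X)\ge\sigma$ for all pairs. Given $M$, take $A_2=(I+MM^T)^{-1/2}$ and $A_1=A_2M$. Since $|A_2|\le1$, we have $\sigma_{\min}(M+X)\ge\sigma_{\min}(A_1+A_2X)$.

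Finally, let $\chi\in C_c^\infty((-\frac12,\frac12)^N)$ equal $1$ on the smaller cube, and put
$$(\phi_X)_i=\frac1N\sum_j\partial_j\Big(\chi\,\big[(Xx)_ix_j-x_i(Xx)_j\big]\Big).$$
This field is divergence free by antisymmetry. On the smaller cube it equals $Xx$, since $\operatorname{tr}X=0$. As $M$ is arbitrary, we may multiply $\mathcal X$ and $\sigma$ by a common small factor to get $|\phi_X|\le1$. ■

*Proof of Theorem 2.* Let $\delta=2^{-N-2}/\#\mathcal X$. Let $\mathcal Z(Q,\Lambda)$ be the set of $u_d\in\mathcal E$ admitting a $(Q,\Lambda)$-solution with
$$|\{x\in Q:\ \det Dw(x)\neq0\}|\le\delta|Q|. \tag{5.5}$$
Define $\mathcal G$ as the complement of the countable union of the sets $\mathcal Z(Q,\Lambda)$.

**Step 1:** The elements of $\mathcal G$ have the stated property. Indeed, suppose that $\det Dw=0$ on a subset of $\omega$ of positive measure, for some $K,\mu,\alpha$ and some configuration. Lebesgue's density theorem gives a dyadic cube with $3Q\Subset\omega$ on which (5.5) holds. The pair $(u,\mu w)$ is a $(Q,\Lambda)$-solution for large $\Lambda$, so $u_d\notin\mathcal G$.

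**Step 2:** Each $\mathcal Z(Q,\Lambda)$ is closed. Let $u_{d,n}\in\mathcal Z(Q,\Lambda)$ converge to $u_d$, and let $G_n,u_n,w_n$ be as in the definition. Along a subsequence, $G_n\to G\in\mathcal F_\Lambda$ locally uniformly, and $(u_n,w_n)\to(u,w)$ weakly in $H^1(3Q)$ and strongly in $L^2(3Q)$. Then $G_n(w_n)\to G(w)$ in $L^2$, so $(u,w)$ is a $(Q,\Lambda)$-solution for $u_d$. By (5.2), $w_n\to w$ in $H^1(Q)$, and we may assume that $Dw_n\to Dw$ almost everywhere in $Q$. Fatou's lemma gives (5.5) for $w$.

**Step 3:** We construct $\xi$. To the dyadic cubes $c$ of sides $2^{-k}$, $k\ge1$, attach independent random matrices $X_c$, uniformly distributed in $\mathcal X$. With $x_c$ the centre of $c$, set
$$v_k(x)=\varepsilon_k\sum_{c\text{ of side }2^{-k}}\phi_{X_c}\big(2^k(x-x_c)\big),\qquad\xi=\sum_{k\ge1}\Delta v_k .$$
The field $v_k$ is smooth and divergence free, $|v_k|\le\varepsilon_k$, and $Dv_k=2^k\varepsilon_kX_c$ on $\frac12c$.

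Moreover, $\|\Delta v_k\|_{C^m}\le C_m2^{(m+2)k}\varepsilon_k$. So the series converges in $C^2$ in case (A) and in $C^\infty$ in case (B), uniformly with respect to the $X_c$. Hence $\xi$ is a continuous $\mathcal E$-valued function on a compact product space, and its law has compact support.

**Step 4:** Fix $u_0\in\mathcal E$, $Q$ and $\Lambda$. We show that $u_0+\xi\in\mathcal Z(Q,\Lambda)$ has probability zero. For large $k$, condition on all the $X_c$ with side different from $2^{-k}$. Then $u_0+\xi=f+\Delta v_k$ with $f$ fixed.

Choose one element $r_l$ in each nonempty set given by Lemma 5. These fields do not depend on $v_k$. Put $\eta_k=\sigma2^k\varepsilon_k$ and
$$\varrho_l=|Q|^{-1}\,\big|\{x\in Q:\ \sigma_{\min}(Dr_l(x)+Dv_k(x))\ge\eta_k\}\big|.$$
The cube $Q$ consists of $2^{kN}|Q|$ cubes $c$ of side $2^{-k}$, and $\varrho_l$ is the average of the corresponding proportions in these cubes. These proportions are independent and lie in $[0,1]$.

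By Lemma 6, at almost every $x\in\frac12c$ the inequality defining $\varrho_l$ holds with probability at least $1/\#\mathcal X$. Each proportion therefore has expectation at least $2^{-N}/\#\mathcal X=4\delta$. The inequality of Hoeffding (1963) and a union bound give
$$\mathbb P\big(\varrho_l\le2\delta\text{ for some }l\big)\le L_k\exp\big(-8\delta^2|Q|\,2^{kN}\big). \tag{5.6}$$

Suppose now that $f+\Delta v_k\in\mathcal Z(Q,\Lambda)$, and let $w$ satisfy (5.5). Then $r=w-v_k\in\mathcal R_k(f)$, so $\|Dr-Dr_l\|_{L^2(Q)}\le\tau_k$ for some $l$. At points where $\det Dw=0$,
$$\sigma_{\min}(Dr_l+Dv_k)\le|Dr_l-Dr|.$$
Chebyshev's inequality gives $\varrho_l\le\delta+\tau_k^2/(\eta_k^2|Q|)$. This is at most $2\delta$ for large $k$, independently of $f$.

Thus the right side of (5.6) bounds the conditional probability of $u_0+\xi\in\mathcal Z(Q,\Lambda)$, and hence its probability. By Lemma 5 this bound tends to zero as $k\to\infty$.

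It follows that $\mathcal G$ is a prevalent $G_\delta$ set, and hence dense. The last assertion follows from Theorem 1(iii). ■

## 6. Shape derivative

In this section $\Omega$ is of class $C^2$ and $\omega$ is Lipschitz, with outer normals $n$ and $n_\omega$. We write $\zeta_n=\zeta\cdot n$. Now $u,w\in H^2(\Omega)$ and $p,q\in H^1(\Omega)$ (Galdi, 1994). For $\zeta\in C_b^2$, put
$$\hat u=b_\zeta u-Du\,\zeta,\qquad\hat w=b_\zeta w-Dw\,\zeta .$$
These fields belong to $H^1(\Omega)$. Both $b_\zeta u$ and $Du\,\zeta$ have divergence $\operatorname{tr}(Du\,D\zeta)$. Also $Du=\partial_nu\otimes n$ on $\Gamma$. Therefore
$$\operatorname{div}\hat u=0\ \text{ in }\Omega,\qquad\hat u=-\zeta_n\partial_nu\ \text{ and }\ \partial_nu\cdot n=0\ \text{ on }\Gamma, \tag{6.1}$$
and the same holds for $\hat w$.

**Lemma 7** *Under these assumptions, let $u_d$ be regular for $K$. The zero extensions of $u_{t\zeta}$ and $w_{t\zeta}$ are differentiable at $t=0$ in $L^2(\mathbb R^N)$. In $\Omega$ their derivatives are $u'=\dot u+\hat u$ and $w'=\dot w+\hat w$, and*
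$$\left\{\begin{aligned}
-\mu\Delta u'+\nabla p'&=\chi_\omega DF(w)w'+(\zeta\cdot n_\omega)\,z\,\delta_{\partial\omega}&&\text{in }\Omega,\\
-\mu\Delta w'+\nabla q'&=u'&&\text{in }\Omega,\\
\operatorname{div}u'=\operatorname{div}w'&=0&&\text{in }\Omega,\\
u'=-\zeta_n\partial_nu,\quad w'&=-\zeta_n\partial_nw&&\text{on }\Gamma,
\end{aligned}\right.$$
*where $\delta_{\partial\omega}$ is the surface measure.*

*Proof.* We have $u_{t\zeta}=(\mathbb B_{t\zeta}u^{t\zeta})\circ T_{t\zeta}^{-1}$, and the expression in parentheses is $C^1$ in $t$ with values in $H^1(\mathbb R^N)$. The chain rule gives $u'$, and likewise $w'$. The divergence and boundary conditions follow from (6.1).

Let $v\in C_c^\infty(\Omega)$ be divergence free. For small $|t|$,
$$-\mu\int u_{t\zeta}\cdot\Delta v=\int_\omega g_{t\zeta}\,z^{t\zeta}\cdot(v\circ T_{t\zeta}).$$
Almost everywhere in $\omega$ we have $\dot z=DF(w)(w'+Dw\,\zeta)=DF(w)w'+Dz\,\zeta$. So the derivative of the right side is
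$$\int_\omega DF(w)w'\cdot v+\int_\omega\operatorname{div}\big((z\cdot v)\zeta\big).$$
The divergence theorem and de Rham's theorem give the first equation. The second follows by differentiating $-\mu\int w_{t\zeta}\cdot\Delta v=\int(u_{t\zeta}-u_d)\cdot v$. ■

## 7. Shape gradient and shape Hessian of $\mathcal J$

On $\Theta\times V\times V\times L^2(\omega)$ we introduce the Lagrangian
$$\mathcal L(\theta;u,w,z)=\frac12\int_\Omega g_\theta|\mathbb B_\theta u-u_d\circ T_\theta|^2-a_\theta(u,w)+\int_\omega g_\theta\Big(\frac\alpha2|z|^2+z\cdot\mathbb B_\theta w\Big).$$
By Lemma 2, it is of class $C^m$ when $u_d\in H^m_{loc}$.

**Theorem 3** *For every $K$, every $u_d\in H^1_{loc}$ and every configuration, $j$ is of class $C^1$ on $\Theta$, and $d\mathcal J[\zeta]:=j'(0)\zeta$ is given by*
$$\begin{aligned}d\mathcal J[\zeta]={}&\int_\Omega\Big[\tfrac12|u-u_d|^2\operatorname{div}\zeta+(u-u_d)\cdot(b_\zeta u-Du_d\,\zeta)\Big]-a'_\zeta(u,w)\\&+\int_\omega\big[\psi(w)\operatorname{div}\zeta+z\cdot b_\zeta w\big].\end{aligned} \tag{7.1}$$
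*If $u_d\in H^2_{loc}$, then $j'$ is locally Lipschitz. If in addition $u_d$ is regular for $K$, in particular if it belongs to the set $\mathcal G$ of Theorem 2, then $j$ is of class $C^2$ on $\Theta$, and*
$$j''(0)[\zeta,\eta]=\partial^2_\theta\mathcal L(0;Y(0))[\zeta,\eta]+\partial_Y\partial_\theta\mathcal L(0;Y(0))[\zeta,\dot Y[\eta]].$$

*Proof.* The state equation gives $j(\theta)=\mathcal L(\theta;Y(\theta))$. By (3.1), $\partial_u\mathcal L=\partial_w\mathcal L=0$ at this point. The inequality (2.4), transported from two configurations, gives
$$\partial_z\mathcal L(\theta;Y(\theta))(z^{\theta'}-z^\theta)\ \ge\ 0\ \ge\ \partial_z\mathcal L(\theta';Y(\theta'))(z^{\theta'}-z^\theta).$$
By Theorem 1(i), the outer terms differ by $o(\|\theta'-\theta\|)$, so each of them is $o(\|\theta'-\theta\|)$. A first order expansion of $\mathcal L$ now shows that $j$ is Fréchet differentiable, with
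$$j'(\theta)=\partial_\theta\mathcal L(\theta;Y(\theta)).$$
At $\theta=0$ this is (7.1), since $\frac\alpha2|z|^2+z\cdot w=\psi(w)$. The other assertions follow from this identity, Theorem 1 and the chain rule. ■

**Theorem 4** *Let $\Omega$ be of class $C^2$ and $\omega$ Lipschitz. For every $K$ and every $u_d\in H^1_{loc}$,*
$$d\mathcal J[\zeta]=\int_\Gamma\Big(\frac12|u_d|^2+\mu\,\partial_nu\cdot\partial_nw\Big)\zeta_n+\int_{\partial\omega}\psi(w)\,\zeta\cdot n_\omega. \tag{7.2}$$

*Proof.* From $D(b_\zeta u)-Du\,D\zeta=D\hat u+(\zeta\cdot\nabla)Du$ and the same identity for $w$, we get
$$a'_\zeta(u,w)=\mu\int_\Omega\operatorname{div}\big((Du:Dw)\zeta\big)+\mu(D\hat u,Dw)_\Omega+\mu(Du,D\hat w)_\Omega.$$
Using $\nabla\psi=F$, we rewrite (7.1) as
$$\begin{aligned}d\mathcal J[\zeta]={}&\int_\Gamma\Big(\frac12|u_d|^2-\mu\,\partial_nu\cdot\partial_nw\Big)\zeta_n+\int_{\partial\omega}\psi(w)\,\zeta\cdot n_\omega\\&+\big[(u-u_d,\hat u)_\Omega-\mu(Dw,D\hat u)_\Omega\big]+\big[(z,\hat w)_\omega-\mu(Du,D\hat w)_\Omega\big].\end{aligned}$$
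By the adjoint equation, Green's formula and (6.1), the first bracket equals
$$-\int_\Gamma(\mu\,\partial_nw-qn)\cdot\hat u=\mu\int_\Gamma\partial_nu\cdot\partial_nw\ \zeta_n.$$
The state equation gives the same value for the second bracket. ■

**Remark 2** No second level adjoint state is needed. For $K=\mathbb R^N$, the second level adjoint system (6.39) of Abdelbari et al. (2020) has the solution $(-w,0)$. With this substitution, their boundary formula is (7.2) for a fixed interface.

## 8. Examples

### 8.1. Explicit regular desired states for polyhedra

**Theorem 5** *Let $u_d$ be real analytic on $\mathbb R^N$. Assume that its components satisfy no nontrivial relation $\sum_jR_j(\partial)u_{d,j}=0$ with constant coefficient differential operators $R_j$. Then $u_d$ is regular for every nonempty convex polyhedron $K$.*

An example is $u_{d,j}(x)=e^{-j|x|^2}$, $j=1,\dots,N$. Indeed, the Fourier transforms of these functions are Gaussians with distinct decay rates, so they are linearly independent over the polynomials. Step 2 below adapts an argument of de Figueiredo and Gossez (1992).

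*Proof.* The space $\mathbb R^N$ is a finite union of polyhedra on each of which $F$ is affine. So $F$ is locally affine outside finitely many hyperplanes. It suffices to show that $\{x\in\omega:w(x)\in A\}$ is null for every proper affine subspace $A$.

Suppose not, and choose $A$ of least dimension such that this set, $E$, has positive measure. By minimality, for almost every $x_0\in E$ the restriction $F|_A$ agrees near $w(x_0)$ with one of the finitely many pieces $s\mapsto Ms+c$ of $F$.

Let $\Pi\neq0$ be the orthogonal projection onto the normal space of $A$. Take $s_0\in A$ and put $f=\Pi(w-s_0)$, so that $|f|=\operatorname{dist}(w,A)$. Since $F$ is Lipschitz and $w$ is continuous, near $x_0$ we have
$$F(w)=Mw+c+e,\qquad|e|\le C|f|.$$

**Step 1:** The operator $\mathcal C=\Delta I-\nabla\operatorname{div}$ annihilates gradients, and $\mathcal Cw=\Delta w$. Eliminating $u,p,q$ from (2.3) gives, near $x_0$,
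$$\mathbb A w=\mathcal C(e+\mu\Delta u_d),\qquad\mathbb A:=\mu^2\Delta^3I-\mathcal CM.$$
Put $\ell=6N$. The scalar operator $\det\mathbb A$ equals $\mu^{2N}\Delta^{3N}$ plus terms of order at most $\ell-4$, and it annihilates constants. The operator $R=\Pi\,(\operatorname{adj}\mathbb A)\,\mathcal C$ has order $\ell-4$, with principal part $(\mu^2\Delta^3)^{N-1}\Pi\mathcal C\ne0$. Applying $\Pi\operatorname{adj}\mathbb A$, we obtain
$$\mu^{2N}\Delta^{3N}f=\sum_{|\nu|\le\ell-4}\partial^\nu e_\nu+h,\qquad|e_\nu|\le C|f|,\qquad h:=\mu R\Delta u_d. \tag{8.1}$$
By assumption, $h$ is analytic and not identically zero. Only finitely many functions $h$ occur, one for each $M$. We may therefore choose $x_0$ to be a density point of $E$ with $h(x_0)\ne0$.

**Step 2:** Let $f_\rho(x)=f(x_0+\rho x)$ and $\varphi(\rho)=\|f_\rho\|_{L^2(B_1)}$. Rescaling (8.1) and using the interior elliptic estimate, we get for small $\rho$
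$$\|f_\rho\|_{H^1(B_1)}\le C\big(\|\Delta^{3N}f_\rho\|_{H^{1-\ell}(B_2)}+\|f_\rho\|_{L^2(B_2)}\big)\le C\big(\varphi(2\rho)+\rho^\ell\big).$$
The measure of $\{f_\rho\ne0\}\cap B_1$ tends to zero with $\rho$. Hölder's inequality and the embedding $H^1\subset L^4$ thus give
$$\varphi(\rho)\le o(1)\big(\varphi(2\rho)+\rho^\ell\big).$$
The numbers $a_i=2^{i\ell}\varphi(2^{-i})$ satisfy $a_i\le o(1)(a_{i-1}+1)$, so $a_i\to0$.

Divide the rescaled equation (8.1) by $\rho^\ell$ and let $\rho=2^{-i}\to0$. The terms containing $f$ or $e_\nu$ tend to zero in distributions on $B_1$. We are left with $h(x_0)=0$, a contradiction. ■

### 8.2. Exceptional desired states

**Theorem 6** *Fix $K$, $\mu$ and $\alpha$, and consider the quotients $(u^{t\zeta}-u)/t$.*

*(a) They converge weakly in $V$ as $t\downarrow0$, for all configurations, all $u_d\in C^\infty$ and all $\zeta\in C^2_b$, if and only if $P_K$ is directionally differentiable at every point.*

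*(b) They converge weakly as $t\to0$, for all such data, if and only if $K$ is an affine subspace.*

*Proof.* Sufficiency follows from Theorem 1. Suppose that the condition on $K$ fails. Then there are $s_0,h\in\mathbb R^N$ such that the bounded quotient
$$d_t=\big(F(s_0+th)-F(s_0)\big)/t$$
has two distinct cluster values, as $t\downarrow0$ in case (a) and as $t\to0$ in case (b).

In case (a) this is the definition. In case (b), take a relative boundary point $y_0$ and a relative interior point $y_1$ of $K$, and set $s_0=-\alpha y_0$, $h=-\alpha(y_1-y_0)$. There is a vector $\nu$ with $\nu\cdot(y-y_0)\ge0$ on $K$ and $\nu\cdot(y_1-y_0)>0$. Then $d_t=y_1-y_0$ for $0<t\le1$, while $\nu\cdot d_t\le0$ for $t<0$.

**Step 1:** We introduce a family of explicit fields. For $r=|x|$, a function $f(r)$ and a vector $a$, put
$$\mathcal V[f,a]=fa+\frac{rf'}{N-1}\Big(a-\frac{(a\cdot x)x}{r^2}\Big).$$
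Its $i$-th component is $\frac1{N-1}\sum_j\partial_j\big(f\,(a_ix_j-x_ia_j)\big)$. Hence it is divergence free, and
$$\Delta\mathcal V[f,a]=\mathcal V[Lf,a],\qquad Lf:=r^{-N-1}(r^{N+1}f')'.$$
It vanishes on any sphere where $f=f'=0$. The fields $\mathcal V[c_1+c_2r^2,a]$ have constant Laplacian, so they solve the homogeneous Stokes system.

**Step 2:** Let $\Omega=B_1$ and $\omega=B_\rho$ with $\rho<1/4$. Put $z_0=F(s_0)$ and $\kappa(r)=\min\{1,(\rho/r)^N\}$. Direct computation gives
$$\chi_\omega z_0=\tfrac{N-1}N\,\mathcal V[\kappa,z_0]+\tfrac1N\nabla(\kappa\,z_0\cdot x).$$
Define $f_0$ by $f_0(1)=0$ and
$$\mu r^{N+1}f_0'(r)=-\tfrac{N-1}N\int_0^r(\kappa(s)-c)\,s^{N+1}ds,$$
where $c=O(\rho^N)$ is chosen so that $f_0'(1)=0$. Then $u=\mathcal V[f_0,z_0]$ is the state of the constant control $z_0$. On $[0,\rho]$, the function $f_0$ equals an even quadratic polynomial $\bar f_0$. It is smooth for $r>\rho$, and $f_0',f_0''=O(\rho^N)$ on $[1/2,2]$.

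Let $f_1$ be smooth, equal to $1$ for $r\le1/2$ and to $0$ for $r\ge3/4$. Let $f_2=(1-f_1)(r-1)^2$. Let $f_3=f_1\tilde f$, where $\tilde f$ solves $\mu L\tilde f=\bar f_0-f_0$ and vanishes on $[0,\rho]$. Set
$$w=\mathcal V[f_1,s_0]+\mathcal V[f_2,h]+\mathcal V[f_3,z_0],\qquad u_d=u+\mu\Delta w .$$
Since $f_0+\mu Lf_3=\bar f_0$ on $[0,1/2]$, we have $u_d\in C^\infty(\mathbb R^N)$. Also $w\in V$ and $w=s_0$ in $\omega$. So $(u,w,z_0)$ solves (2.3).

**Step 3:** Take $\zeta\in C_c^\infty$ equal to $0$ in $B_{1/2}$ and to $x$ near $\Gamma$. For small $|t|$, the perturbed configuration is $(B_{1+t},\omega)$. Let $(u_t,w_t,z_t)$ be its solution, and let $S_t$ be the Stokes solution operator in $B_{1+t}$. Constants below are independent of $t$ and $\rho$.

The identity $(r-1)^2+t\big(1-\frac{r^2}{1+t}\big)=\frac{(r-1-t)^2}{1+t}$ and Step 1 give
$$S_t(u-u_d)=w+tW_t,\qquad W_t:=\mathcal V\Big[1-\frac{r^2}{1+t},\,h\Big],$$
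and $|W_t-h|\le C\rho^2$ in $\omega$. Likewise,
$$S_t(\chi_\omega z_0)=u+\mathcal V[c_1+c_2r^2,z_0],\qquad c_1,c_2=O(|t|\rho^N).$$
Put $y_t=(w_t-s_0)/t$ in $\omega$. Since $|z_t-z_0|\le\beta|t||y_t|$, we obtain
$$w_t=w+tW_t+S_t(u_t-u),\qquad\|u_t-u\|_{L^2(B_{1+t})}\le C|t|\big(\|y_t\|_{L^2(\omega)}+|\omega|\big).$$
Moreover, $\|S_tf\|_{L^2(\omega)}\le|\omega|^{1/4}\|S_tf\|_{L^4}\le C|\omega|^{1/4}\|f\|_{L^2}$. Therefore
$$\|y_t-h\|_{L^2(\omega)}\le C\rho^2|\omega|^{1/2}+C|\omega|^{1/4}\big(\|y_t\|_{L^2(\omega)}+|\omega|\big).$$
For small $\rho$ this yields $\|y_t-h\|_{L^2(\omega)}\le C\rho^{N/4}|\omega|^{1/2}$.

Let $m_t$ be the mean over $\omega$ of $(z_t-z_0)/t=(F(s_0+ty_t)-F(s_0))/t$. Then $|m_t-d_t|\le C\rho^{N/4}$. Fix $\rho$ so that this bound is less than a third of the distance between the two cluster values of $d_t$. Then $m_t$ does not converge.

Finally, test the state equations with $v=\mathcal V[f_1(2r),a]$. This field equals $a$ in $\omega$ and is supported in $B_{1/2}$, where $u^{t\zeta}=u_t$. We get
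$$\mu\Big(D\frac{u^{t\zeta}-u}t,Dv\Big)_\Omega=|\omega|\,m_t\cdot a\qquad\forall a\in\mathbb R^N.$$
Hence the quotients do not converge weakly. ■

**Remark 3** For the convex sets of Kruskal (1969) and Shapiro (1994), even the weak one-sided material derivative can therefore fail to exist, on concentric balls and with smooth data. Theorem 2 applies to these sets all the same.

## 9. Conclusion

We have answered the question of Abdelbari et al. (2020) for pointwise constraints given by a fixed closed convex set. The shape gradient exists for every locally $H^1$ desired state. Material derivatives exist for all data only under the conditions of Theorem 6. For almost every desired state, in the sense of Theorem 2, the optimal solution is $C^1$ at every shape, and the optimal cost is $C^2$ if the desired state is locally $H^2$.

We do not know whether the exceptional set in $C^\infty$ can be chosen independently of $K$. Our explicit criterion for regularity covers only polyhedra. State constraints and topological perturbations have not been considered.
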